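# The Minimax Bias of OLS Standard Errors under Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias corrections under heteroskedasticity are aimed at the variance of an OLS coefficient, although the number reported is its square root. We study the minimax bias of the standard error itself, over all estimators, in the normal linear model. An unbiased standard error exists if and only if the regressors solve a partition problem. For the sample mean, this says that the sample size is even. With T observations on K normal regressors, the minimax bias is positive but doubly exponentially small, namely $\exp(-2^{(1+o(1))T/K})$, and a consistent estimator attains this rate. When one regressor is constant, the same upper bound holds, along with a doubly exponential lower bound.

## 1. Introduction

The length of a confidence interval is proportional to a standard error. Work on the small sample bias of the Eicker (1963) and White (1980) estimator has nevertheless concentrated on the variance. Ahmed and Zaman (2014) bound the error variances, find their least favorable configuration, and rescale the Eicker-White estimator to minimize the maximum bias. In wider classes of estimators, the bias of the variance can usually be removed altogether; see Hartley et al. (1969), Dobriban and Su (2018) and Kline et al. (2020). Taking a square root brings bias back. With homoskedastic normal errors, a constant factor repairs this (Holtzman (1950)). Under heteroskedasticity, the factor needed depends on the unknown variances.

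This paper applies the criterion of Ahmed and Zaman to the standard error and minimizes over all estimators. We have not found this question in the literature. We determine exactly which designs allow zero bias, and evaluate the minimax bias for the sample mean and for normal regressors. Conventional standard errors have a maximum bias of order at least $T^{-1/2}$, whereas the minimax bias is doubly exponentially small.

Several of our tools have earlier sources. Half-sample contrasts are familiar from McCarthy (1969). Wijsman (1958) and Linnik (1968) used polynomial relations and differential operators in problems with nuisance parameters. The scale $2^{-T/K}$ for balancing random vectors is known from Karmarkar et al. (1986) and Costello (2009). Lueker (1998) showed that random subset sums are exponentially dense. Our covering argument follows the two-stage plan of Erdős and Rényi (1965).

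## 2. The Framework

Let $y=X\beta+\varepsilon$, where X is a $T\times K$ matrix of rank K with rows $x_t'$. The error is $N(0,\Sigma)$, with $\Sigma$ diagonal and $\Sigma_{tt}=\sigma_t^2>0$. Write the OLS estimate of the coefficient of interest as $c'y$, and choose units so that $\sum c_t^2=1$. Its true standard error is

[1] $$S=\sqrt{\Omega},\qquad \Omega=\sum_{t=1}^T c_t^2\sigma_t^2 .$$

An estimator is any measurable function $f(y)$ with finite expectations, and it may depend on X. The minimax bias is

[2] $$\mathcal B=\inf_f\ \sup_{\beta,\ 0<\sigma_t^2\le U}\ \frac{|Ef(y)-S|}{\sqrt U}.$$

By rescaling y we may take $U=1$. The definition makes sense for any unit vector c, and depends only on the line through c and the column space of X.

A *sign vector* is an element of $\{-1,1\}^T$. We write $\xi^2$ for the coordinatewise square of a vector, and $\|P\|$ for the sum of the absolute coefficients of a polynomial. In asymptotic statements K is fixed, and C denotes constants that do not depend on T. Define

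$$F(\zeta)=\Big(\sum_t c_t^2\sigma_t^2(1+\zeta_t)^2\Big)^{1/2},$$

so that $F(0)=S$.

**Lemma 1:** (a) Let s be a sign vector and $\zeta\in\mathbb R^T$. If the vector with entries $v_t=s_tc_t(1+\zeta_t)$ satisfies $X'v=0$, then $E\sqrt{\pi/2}\,|v'y|=F(\zeta)$.

(b) For complex $\zeta$ with all $|\zeta_t|\le 1/2$, F is analytic and $|F|\le 3S/2$.

**Proof:** In (a), $v'y$ is $N(0,F(\zeta)^2)$. In (b), each $(1+\zeta_t)^2$ has positive real part and modulus at most 9/4. ∎

## 3. Existence of Unbiased Standard Errors

**Theorem 1:** For every design, the following are equivalent.

(i) Some sign vector satisfies

[3] $$\sum_{t=1}^T s_tc_tx_t=0 .$$

(ii) Some estimator is unbiased for S for all $\beta$ and $\Sigma$.

(iii) $\mathcal B=0$.

**Proof:** Lemma 1(a) with $\zeta=0$ shows that (i) implies (ii), and (ii) clearly implies (iii). The remaining implication rests on the following lower bound.

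**Lemma 2:** Let $Q(b,\alpha)$ be a polynomial on $\mathbb R^K\times\mathbb R^T$ with $Q(X'\xi,\xi^2)=0$ for all $\xi$. Suppose $Q_0(\alpha)=Q(0,\alpha)$ is nonzero and homogeneous of degree $N\ge1$. Then

[4] $$\mathcal B\ \ge\ 44^{-N}\,\frac{|Q_0(c^2)|}{\|Q_0\|}.$$

**Proof of Lemma 2:** Put $\theta_t=\sigma_t^2$, and let $m(\mu,\theta)$ be the expectation of f when y has mean $\mu\in\mathbb R^T$. Since f is integrable under $N(0,I)$, we may differentiate under the integral for $\theta\in(0,1)^T$. The normal density satisfies the heat equation, so $2\partial_{\theta_t}m=\partial_{\mu_t}^2m$. Along $\mu=X\beta$ we also have $\partial_\beta=X'\partial_\mu$. The identity for Q therefore gives

[5] $$Q(\partial_\beta,2\partial_\theta)\,Ef(y)=0 .$$

On the other hand, for any smooth function h,

[6] $$Q(\partial_\beta,2\partial_\theta)\,h(\Omega)=2^NQ_0(c^2)\,h^{(N)}(\Omega).$$

Take $h(\Omega)=\sqrt\Omega$. On $(0,1]$, the derivative $h^{(N)}$ has constant sign and absolute value at least $N!/(4N^2)$.

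Let $\varphi_0$ be the convolution of N uniform densities on $[0,1/(2N)]$ with a smooth density compactly supported in $(0,1/2)$. The derivative of each uniform factor is a measure of total variation 4N. Hence $\int|\varphi_0^{(j)}|\le(4N)^j$ for $j\le N$. Let $\psi$ be a smooth, compactly supported density on $\mathbb R^K$.

Suppose the bias of f is bounded by B. Subtract [5] from [6], multiply by $L^{-K}\psi(\beta/L)\prod_t\varphi_0(\theta_t)$, and integrate by parts. Terms containing a derivative in $\beta$ tend to zero as $L\to\infty$. What remains gives

$$|Q_0(c^2)|\,\frac{N!}{4N^2}\ \le\ B\,\|Q_0\|\,(4N)^N .$$

Since $N!\ge(N/e)^N$, $4N^2\le4^N$ and $16e<44$, this proves [4]. ∎

Now suppose (i) fails. Choose $u\in\mathbb R^K$ orthogonal to none of the finitely many sums in [3], and form

[7] $$\prod_{s\in\{-1,1\}^T}\Big(u'b-\sum_t s_t\xi_t\,u'x_t\Big).$$

This is even in each $\xi_t$, so it equals $Q(b,\xi^2)$ for a polynomial Q. The factor with all signs positive vanishes when $b=X'\xi$. Also, $Q_0$ is homogeneous of degree $2^{T-1}$, and $Q_0(c^2)\neq0$. Lemma 2 gives $\mathcal B>0$. ∎

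### 3.1. Some Examples

For the sample mean, [3] is solvable exactly when T is even. In the original units, an unbiased standard error is then $\sqrt{\pi/8}$ times the absolute difference between the means of two halves of the sample. This may be averaged over all splits.

Ahmed and Zaman study a simple regression whose regressor takes each of the values $M$ and $-M$ exactly j times, and is otherwise zero. For the slope, [3] requires the signs to sum to zero within each of these two groups. An unbiased standard error therefore exists exactly when j is even.

For the intercept of a simple regression with a centered regressor, [3] asks for a split of the regressor values into two sets of equal size and equal sum. That problem is NP-complete (Garey and Johnson (1979), problem SP12). So is the problem of deciding whether a rational design admits an unbiased standard error.

## 4. The Minimax Bias – An Explicit Case

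We next measure what is lost when the sample mean is based on an odd number of observations.

**Theorem 2:** For the sample mean and all sufficiently large odd T,

[8] $$(44\,T^3)^{-2^{T-1}}\ \le\ \mathcal B\ \le\ 2\cdot 2^{-2^T/20}.$$

**Proof:** Here $x_t=1$ and $c_t=T^{-1/2}$. Use [7] with $u=1$ and $N=2^{T-1}$. Each $\sum s_t$ is odd, so $|Q_0(c^2)|\ge T^{-N}$, while $\|Q_0\|\le T^{2N}$. Lemma 2 gives the lower bound.

For the upper bound, choose $u_1,\dots,u_T\in[-1,1]$, linearly independent over the rationals, with $|u_t-(-1)^t|\le1/T$. Put

$$\tau_s=-\sum_t s_t\Big/\sum_t s_tu_t .$$

By linear independence, $\tau_s=\tau_{\tilde s}$ only if $\tilde s=\pm s$. For random signs, the numerator and denominator are asymptotically independent normals with equal variances. Thus the proportion of s with $|\tau_s|\le1/6$ tends to $(2/\pi)\arctan(1/6)>1/10$. We obtain $n\ge2^T/20$ distinct points $\tau_s$ in $[-1/6,1/6]$.

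The vector $v_s$ with entries $s_tc_t(1+\tau_su_t)$ sums to zero. Let $\lambda_s$ be the Lagrange weights for interpolating at 0 from these n points. By Lemma 1, the estimator $\sqrt{\pi/2}\sum_s\lambda_s|v_s'y|$ has expectation $\sum_s\lambda_sF(\tau_su)$. Hermite's remainder formula gives

$$S-\sum_s\lambda_sF(\tau_su)=\frac1{2\pi i}\oint_{|z|=1/2}\frac{F(zu)}{z}\prod_s\frac{-\tau_s}{z-\tau_s}\,dz .$$

Each factor in the product has modulus at most 1/2, so the bias is at most $(3S/2)2^{-n}$. ∎

## 5. Generalization to Normal Regressors

From now on the entries of X are independent $N(0,1)$, except that the first column may be a column of ones. Let $k\ge1$ be the number of nonconstant columns, so that $k=K$ or $k=K-1$. The coefficient of interest belongs to the last column, which we call g. Biases and variances are conditional on X.

The product [7] has degree of order $2^T$ because it uses only one of the equations in [3]. Using k of them allows a much lower degree.

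**Theorem 3:** With probability tending to one,

[9] $$\mathcal B\ \ge\ \exp\big(-CT^3\,2^{T/k}\big).$$

**Proof:** Put $n=Tk$ and $N_0=\lceil4nT\,2^{T/k}\rceil$. We need an auxiliary polynomial.

**Lemma 3:** There is a nonzero homogeneous polynomial $P(Y_1,\dots,Y_T)$ in vectors $Y_t\in\mathbb R^k$ which is unchanged when any $Y_t$ is replaced by $-Y_t$, and vanishes when $\sum Y_t=0$. It has integer coefficients, degree N with $1\le N\le N_0$, and $\|P\|\le(n+1)^{3N_0}$.

**Proof of Lemma 3:** The unknowns are the coefficients of the V monomials of degree at most $N_0$ that have even degree in every $Y_t$. Any monomial of degree at most $N_0-T$ becomes one of these after multiplication by the first coordinate of each $Y_t$ in which its degree is odd. This map is at most $2^T$ to one, so

$$2^{-T}\binom{N_0-T+n}{n}\le V\le(n+1)^{N_0}.$$

Substitute $Y_T=-\sum_{t<T}Y_t$ and require the result to vanish. This gives $V'=\binom{N_0+n-k}{n-k}$ linear equations, with integer coefficients bounded by $H=T^{N_0}$. We have

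$$V/V'\ \ge\ 2^{-T}(1-T/N_0)^n(N_0/n)^k\ \ge\ 2 .$$

Siegel's lemma (Bombieri and Gubler (2006), Lemma 2.9.1) states that such a system has a nonzero integer solution with entries bounded by $(VH)^{V'/(V-V')}$. This is at most $VH$. Any nonzero homogeneous component of the solution has the required properties. ∎

The pair consisting of the line through c and the column space of X has a law invariant under orthogonal maps (those fixing the column of ones, if it is present). These maps act transitively on such pairs, so the invariant law is unique. The law of $\mathcal B$ is therefore unchanged if we replace c by $\tilde g/|\tilde g|$, where $\tilde g_t=Tg_t$ without an intercept and $\tilde g_t=Tg_t-\sum_jg_j$ with one. Fixing the intercept at zero cannot increase $\mathcal B$, so we then delete that column and take $x_t\in\mathbb R^k$.

Define

$$Q(b,\xi^2)=P(\xi_1x_1,\dots,\xi_{T-1}x_{T-1},\xi_Tx_T-b)\;P(\xi_1x_1,\dots,\xi_{T-1}x_{T-1},\xi_Tx_T+b).$$

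The right side is even in each $\xi_t$, since changing the sign of $\xi_T$ interchanges the factors. The first factor vanishes when $b=X'\xi$. The polynomial $Q_0$ is homogeneous of degree N, and

$$Q_0(c^2)=p^2/|\tilde g|^{2N},\qquad p=P(\tilde g_1x_1,\dots,\tilde g_Tx_T).$$

The map $g\mapsto(\tilde g_tg_t)_t$ has a nonzero Jacobian wherever $\sum g_t=0$ and all $g_t\ne0$. Its value there is $\prod(2Tg_t)$ without an intercept, and half of this with one. The other columns are merely multiplied by $\tilde g$, so the image of $X\mapsto(\tilde g_tx_t)_t$ contains an open set. Hence p is a nonzero integer polynomial, of degree at most $2N_0$, in n independent standard normals.

For a standard normal G and any complex z we have $E\log|G-z|\ge-1$, because the density of G is below 1/2. Factor p in its first variable, apply this bound to each root, and repeat with the leading coefficient. After at most $2N_0$ roots we reach a nonzero integer, so $E\log|p|\ge-2N_0$.

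Since $\|p\|\le(2T)^{N_0}\|P\|$, we also have $E\log^+|p|\le CN_0\log T$. Markov's inequality for the negative part of $\log|p|$ now gives $|p|\ge e^{-N_0T}$ with probability tending to one.

With probability tending to one, all entries of X are bounded by T. Then $|\tilde g|^{2N}\|Q_0\|\le e^{CN_0\log T}$, and Lemma 2 yields $\mathcal B\ge e^{-3N_0T}$ for large T. ∎

## 6. A Nearly Unbiased Standard Error

Interpolation weights like those of Section 4 can be enormous. With normal regressors, the bias can be made doubly exponentially small while the variance is kept small.

**Theorem 4:** Fix $\eta\in(0,1)$. With probability tending to one, there is an estimator $\hat S$, depending on y only through the OLS residuals, such that for all $\beta$ and $\Sigma$,

[10] $$\big|E\hat S/S-1\big|\le\exp\big(-2^{(1-\eta)T/K}\big),\qquad \operatorname{Var}(\hat S/S)\le\eta\,(\sigma_{\max}/\sigma_{\min})^4 .$$

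**Proof:** It suffices to prove [10] with $20\eta$ in place of $\eta$, for small $\eta$. We use two lemmas. The first provides interpolation weights that are close to a simple average.

**Lemma 4:** Let $\mathcal N\subset[-1,1]^K$ be finite, and suppose every point of $[-1/2,1/2]^K$ is within $\epsilon$ of $\mathcal N$. Let $d\ge1$ be an integer with $\delta=32Kd\epsilon\le1/3$. Let $\nu$ be a probability distribution on points of $\mathcal N$ within $\epsilon$ of the origin. Then there are weights with $\sum|\lambda_\tau|\le3\delta$ such that

[11] $$P(0)=\sum_{\tau\in\mathcal N}(\nu_\tau+\lambda_\tau)P(\tau)$$

for every polynomial P of degree at most d.

**Proof of Lemma 4:** Put $G(\tau)=P(\tau)\prod_j(1-\tau_j^2)^{10d}$, and let $G^*$ be the maximum of $|G|$ on $[-1,1]^K$. By Chebyshev's growth bound, a polynomial of degree d in one variable is at most $8^d$ times as large on $[-1,1]$ as on $[-1/4,1/4]$. The factor $(1-\tau_j^2)^{10d}$ at $|\tau_j|\ge1/2$ is at most $(4/5)^{10d}$ times its value at $|\tau_j|\le1/4$. Since $8(4/5)^{10}<1$, the maximum $G^*$ is attained in $[-1/2,1/2]^K$.

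G has degree at most 21d in each variable. Bernstein's inequality gives $|\partial_jG|\le21dG^*/\sqrt{1-\tau_j^2}\le32dG^*$ on $[-3/4,3/4]^K$. Thus G changes by at most $\delta G^*$ over a distance $\epsilon$ in this cube, and so $G^*\le\frac32\max_{\mathcal N}|P|$. For $\tau$ in the support of $\nu$,

$$|P(0)-P(\tau)|\le|G(0)-G(\tau)|+10dK\epsilon^2|P(\tau)|\le3\delta\max_{\mathcal N}|P| .$$

The functional $P\mapsto P(0)-\sum\nu_\tau P(\tau)$ therefore has norm at most $3\delta$ for the maximum norm on $\mathcal N$. The Hahn-Banach theorem supplies the weights. ∎

The second lemma provides the interpolation points. Write $X=(W,g)$, let $w_t'$ be the rows of W, and let r be the residual of g on W. Then $c=r/|r|$, and $(W,r)$ has the same column space as X. Put $Y_t=r_t(w_t',r_t)'\in\mathbb R^K$ and $\rho=2^{-(1-3\eta)T/K}$.

**Lemma 5:** With probability tending to one, every $p\in\mathbb R^K$ with $|p|\le\sqrt T$ has a nonempty set $\mathcal A(p)$ of sign vectors, all with $s_1=\dots=s_K=1$, such that

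[12] $$\Big|\sum_{t>K}s_tY_t-p\Big|\le2\rho\ \text{ for } s\in\mathcal A(p),\qquad \operatorname*{avg}_{s,\tilde s\in\mathcal A(p)}(s'\tilde s/T)^2\le16\eta^2 .$$

**Proof of Lemma 5:** Divide the indices $t>K$ into three blocks. Block $I_1$ has $2\ell$ members, where $\ell=\lfloor(1-2\eta)T/2\rfloor$. Block $I_2$ has $2(K+1)m$ members, where m is a power of two and $\eta T/2<|I_2|\le\eta T$. The rest form $I_3$.

*Reduction to independent vectors.* Some choice of signs on $I_3$ gives a sum whose squared length is at most $\sum|Y_t|^2=O_P(T)$. Fix these signs. It now suffices, for each fixed R, to approximate all $|p|\le R\sqrt T$ using $I=I_1\cup I_2$.

Given W, the vector $(r_t)_{t\in I}$ is centered normal. Its covariance is at most the identity and has determinant $\det(W_{I^c}'W_{I^c})/\det(W'W)$. With probability tending to one, this determinant is at least $(\eta/2)^{K-1}$, and then the density is at most a constant times the standard normal density. We may therefore treat the $r_t$, $t\in I$, as independent standard normals, independent of W.

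The $Y_t$ are now i.i.d. Put $J=1+4\omega_0^2$. Their characteristic function at $(\omega,\omega_0)$ has modulus at most

$$J^{-1/4}E\,e^{-(\omega'w_t)^2/2J}\le J^{-1/4}(1+|\omega|^2/J)^{-1/2}\le(J+|\omega|^2)^{-1/4}.$$

Let D be the difference of two independent copies of $Y_t$. For $j>K$, a sum of j independent copies of D has an integrable characteristic function, and so has a density $f_j$ bounded uniformly in j. The local limit theorem (Bhattacharya and Rao (1976), Theorem 19.1) then gives $j^{K/2}f_j(\sqrt j\,z)\to\phi(z)$ uniformly. Here $\phi$ is the centered normal density with the covariance of D.

*Most points are covered by the first block.* Let $A(p)$ be the set of sign patterns on $I_1$ with $\sum s_t=0$ and $|\sum s_tY_t-p|\le\rho$. Call p *good* if $A(p)$ is nonempty and $(s'\tilde s/2\ell)^2$ averages at most $\eta^2$ over its pairs. Fix u, and put $p=\sqrt T\,u$ and $z=u\sqrt{2/(1-2\eta)}$. If $\kappa$ is the volume of a ball of radius $\rho$, then

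$$\Lambda=E|A(p)|=\binom{2\ell}{\ell}\kappa\,\ell^{-K/2}\big(\phi(z)+o(1)\big)\ \ge\ 2^{\eta T}T^{-C}.$$

Two patterns that sum to zero and differ in 2j places give sums $Z+Z'$ and $Z-Z'$. Here $Z$ and $Z'$ are independent sums of $\ell-j$ and j copies of D. We divide their contributions to $E|A(p)|^2$ into three groups.

- Pairs with $\min(j,\ell-j)\le K$ contribute $O(T^{2K})\Lambda=o(\Lambda^2)$.
- Other pairs with $|j-\ell/2|>\ell^{2/3}$ each have probability at most $C\kappa^2$. By Hoeffding's bound for the hypergeometric law, they form a fraction at most $2e^{-2\ell^{1/3}}$ of all pairs. They also contribute $o(\Lambda^2)$.
- For the remaining pairs, the joint density of the two sums near $(p,p)$ is $\ell^{-K}(\phi(\sqrt2z)\phi(0)+o(1))$. Since $\phi(\sqrt2z)\phi(0)=\phi(z)^2$, they contribute $(1+o(1))\Lambda^2$.

Hence $|A(p)|/\Lambda\to1$ in probability. Moreover, all but a fraction $o_P(1)$ of the pairs in $A(p)$ belong to the third group, where $|s'\tilde s|/2\ell\le2\ell^{-1/3}$. So p is good with probability tending to one. By Fubini's theorem and dominated convergence,

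$$\Gamma=\int 1\{\sqrt T\,u\text{ is not good}\}\,e^{-|u|^2/4}\,du\ \to\ 0\quad\text{in probability.}$$

*The second block covers the rest.* Split $I_2$ into m groups of size $2(K+1)$. Let $D_j$ be the signed sum over group j, with half of the signs positive. The $D_j$ are i.i.d. with bounded density and finite variance. Take a Hadamard matrix H of order m and put $Z_i=m^{-1/2}\sum_jH_{ij}D_j$. Each $\sqrt m\,Z_i$ is a signed sum over $I_2$.

This transformation is orthogonal. Hence $(Z_1,\dots,Z_m)$ has density at most $C^m$, and the event $\mathcal E=\{\sum|Z_i|^2\le Cm\}$ has probability tending to one. On $\mathcal E$ we have $1\le e^{Cm/2}\prod_ie^{-|Z_i|^2/2}$. Conditionally on the first block, for $|p|\le R\sqrt T$,

$$\Pr\big(\mathcal E,\text{ no }p-\sqrt m\,Z_i\text{ is good}\big)\le\Big(C\!\int 1\{p-\sqrt m\,z\text{ is not good}\}e^{-|z|^2/2}dz\Big)^m\le(C\Gamma)^m .$$

The last step substitutes $\sqrt T\,u=p-\sqrt m\,z$. It uses $|z|^2\ge|u|^2/2-R^2$ and the boundedness of $T/m$.

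Since $\Gamma\to0$, this bound is below $4^{-T}$ with probability tending to one. For large T, the ball $|p|\le R\sqrt T$ has a $\rho$-net with at most $2^T$ points. By a union bound, with probability tending to one every net point p has some good $p-\sqrt m\,Z_i$.

Extend the patterns in $A(p-\sqrt m\,Z_i)$ by the corresponding signs on $I_2$ and the fixed signs elsewhere. This gives the first part of [12]. At most $3\eta T$ indices lie outside $I_1$, so the root mean square of $s'\tilde s/T$ is at most $4\eta$. ∎

We can now construct the estimator. Since $E(r_t-g_t)^2=(K-1)/T$, the matrix $(Y_1,\dots,Y_K)$ converges in law to a matrix with i.i.d. columns. Their law gives zero mass to every hyperplane through the origin. With probability tending to one, this matrix and its inverse therefore have norm at most $T^{1/4}$.

For a sign vector s with $s_1=\dots=s_K=1$, let $\tau(s)\in\mathbb R^K$ solve

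$$\sum_{j\le K}(1+\tau_j/8)Y_j+\sum_{t>K}s_tY_t=0 .$$

Let $v_s$ have entries $c_j(1+\tau_j(s)/8)$ for $j\le K$ and $s_tc_t$ for $t>K$. Then $X'v_s=0$.

Let $\mathcal N$ consist of those $\tau(s)$ that lie in $[-1,1]^K$. By Lemma 5, for large T this set satisfies the hypothesis of Lemma 4 with

$$\epsilon=2^{-(1-4\eta)T/K},\qquad d=\lfloor2^{(1-5\eta)T/K}\rfloor,\qquad\delta\le32K\,2^{-\eta T/K}.$$

Put $\mathcal A_0=\mathcal A(-Y_1-\dots-Y_K)$, and let $\nu$ be the law of $\tau(s)$ for s uniform on $\mathcal A_0$. Attach each weight from Lemma 4 to one s that produces the corresponding point, and define

[13] $$\hat S=\sqrt{\frac\pi2}\,\Big\{\operatorname*{avg}_{s\in\mathcal A_0}|v_s'y|+\sum_s\lambda_s|v_s'y|\Big\}.$$

To bound the bias, write $\tilde F(\tau)=F(\tau_1/8,\dots,\tau_K/8,0,\dots,0)$. For $\tau\in[-1,1]^K$, Lemma 1 shows that $z\mapsto\tilde F(z\tau)$ is analytic and bounded by $3S/2$ on $|z|\le4$. By Cauchy's estimates, $\tilde F$ differs on the cube from its Taylor polynomial of degree d by at most $4^{-d}S/2$. Formula [11] is exact for this polynomial, and its weights have absolute sum at most 2. Hence $|E\hat S-S|\le4^{-d}S$, which gives the first part of [10].

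To bound the variance, drop the second term of [13] and replace $v_s$ by $(s_tc_t)_t$ in the first. This changes $\hat S/S$ by at most $C(\delta+\epsilon)$ in $L^2$. Put $q_t=c_t^2\sigma_t^2/\Omega$ and $\gamma_{tu}=\operatorname{avg}_{\mathcal A_0}s_ts_u$. By invariance we may take $\beta=0$ throughout this calculation.

Absolute values of standard normals with correlation $\varrho$ have covariance at most $(1-2/\pi)\varrho^2$, as their Hermite expansion shows. The variance of the modified ratio is therefore at most

$$\operatorname*{avg}_{s,\tilde s\in\mathcal A_0}\Big(\sum_tq_ts_t\tilde s_t\Big)^2=\sum_{t,u}q_tq_u\gamma_{tu}^2\le\sum_tq_t^2\,\Big(\sum_{t,u}\gamma_{tu}^2\Big)^{1/2}\le4\eta\,T\sum_tq_t^2 .$$

Here we used Cauchy-Schwarz, $|\gamma_{tu}|\le1$ and [12]. Since $T\sum q_t^2\ge1$, it follows that $\operatorname{Var}(\hat S/S)\le5\eta T\sum q_t^2$ for large T.

Finally, $T\sum q_t^2\le(\sigma_{\max}/\sigma_{\min})^4\,T\sum c_t^4$. The kurtosis $T\sum c_t^4$ tends to 3 in probability, because $|r-g|=O_P(1)$. This gives the second part of [10]. ∎

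Letting $\eta$ decrease slowly with T gives an estimator with $\hat S/S\to1$ whenever the variance ratios stay bounded. Without an intercept, Theorems 3 and 4 match:

[14] $$\frac1T\log_2\log\frac1{\mathcal B}\ \to\ \frac1K\quad\text{in probability.}$$

With an intercept, the left side lies between $1/K-o_P(1)$ and $1/(K-1)+o_P(1)$.

## 7. Comparison with Existing Estimators

The standard errors of Ahmed and Zaman have the form $\{(1+a/T)\sum c_t^2e_t^2\}^{1/2}$, where e is the OLS residual vector. Give variance one to an observation t with the largest $|c_t|$, and let the other variances tend to zero. In the limit, $S=|c_t|$ and $\sum_uc_u^2e_u^2\le c_t^2\varepsilon_t^2$. Whenever $a/T\to0$, the maximum bias for large T is therefore at least

[15] $$\Big(1-\sqrt{2(1+a/T)/\pi}\Big)\max_t|c_t|\ \ge\ \frac{0.2}{\sqrt T}.$$

This includes the Eicker-White estimator and, for normal regressors, the minimax rescaling of Ahmed and Zaman. An exactly unbiased quadratic estimator of $\Omega$ does no better. At $\beta=0$ it reduces to $c_t^2\varepsilon_t^2$ in the same configuration, so the square root of its positive part is too small by 20 percent on average. In contrast, for a simple regression with an intercept and a normal regressor, [13] has relative bias at most $\exp(-2^{(1/2-o(1))T})$ under every pattern of heteroskedasticity.

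Leave-out methods also give unbiased estimates of products of two error variances (Anatolyev and Sølvsten (2023)). The arguments above show how far unbiased estimation of powers of $\Omega$ can be taken.

**Corollary:** Fix $\eta\in(0,1)$. With probability tending to one, $\Omega^j$ has an unbiased estimator for every positive integer $j\le2^{(1-\eta)T/K}$, and for no integer $j\ge4kT^22^{T/k}$.

**Proof:** The function $\tilde F^{2j}$ is a polynomial of degree 2j, and $(v_s'y)^{2j}/(2j-1)!!$ is unbiased for its value at $\tau(s)$. Formula [11], with a smaller $\eta$, gives the first claim. For the second, take Q from the proof of Theorem 3 and $h(\Omega)=\Omega^j$. Since $j\ge N$, expression [6] is nonzero, so an unbiased estimator would contradict [5]. ∎

## 8. Conclusions

Under normal errors with unknown variances, whether an OLS standard error can be estimated without bias is an arithmetic property of the regressors. When the property fails, every estimator has a maximum bias above a positive floor. For the sample mean and for normal regressors, this floor is doubly exponentially small. Almost all of the worst case bias of conventional standard errors is therefore avoidable in principle.

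Estimator [13] is a theoretical benchmark. It relies on normal errors, its construction searches over exponentially many sign vectors, and we have not shown that it is nonnegative for every sample. How small a bias can be reached in polynomial time is open.

We have also not determined the exact exponent for normal regressors with an intercept. There the bounds give $1/K$ and $1/(K-1)$, because the proof of Theorem 3 discards the constant column. We expect $1/K$ to be correct.
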